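\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,bm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\wtH}{\operatorname{wt}_{\mathrm{H}}}

\begin{document}

\title{Certifying Error Correction by Minimum Distance
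in the Weighted-Hamming Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted-Hamming-metric code with error-correction capability $\tau$ can contain nonzero codewords of weight at most $2\tau$.
We ask how much of the code survives if these codewords are expurgated.
For linear codes of dimension $k$ and $m$ fixed scaling factors, not all equal to one, the worst case over all block lengths depends on the arithmetic of the field size $q$.
For $q=2$, dimension $k-m$ survives, which is sharp for suitable scaling factors and large $k$.
For $q=2^h\geq 4$, the surviving dimension is $\Theta(k^{1/(h-1)})$, and for odd $q$ it is zero.
If the scaling factors may vary, the sets of such codewords in binary linear codes are exactly the sum-free sets.
Finally, for binary codes of length $n$, correcting beyond half the minimum distance gains at most $\min\{m,2\sqrt n\}$ information bits.
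\end{abstract}

\section{Introduction}\label{sec:intro}

The weighted-Hamming metric charges each error according to the subchannel on which it occurs.
Perfect codes for this metric were studied in \cite{BS,Moon}, and Bitzer, Ravagnani, and Weger \cite{BRW} developed it for independent parallel channels.
They observed that the metric is not normal in the sense of \cite{SK}: the error-correction capability $\tau(\cC)$ of a code can exceed half its minimum distance $d(\cC)$.
With $\lambda_m$ denoting the largest scaling factor, they proved
\begin{equation}\label{eq:BRW}
2\tau(\cC)+2-\lambda_m\leq d(\cC)\leq 2\tau(\cC)+2 .
\end{equation}
Their subsequent work \cite{BRW2} gives packing, covering, Singleton, and linear programming bounds directly for $\tau(\cC)$, together with concatenated codes that are decoded beyond half the distance.
For poset metrics, the same effect was traced to the partition problem by D'Oliveira and Firer \cite{DF}.

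Inequality \eqref{eq:BRW} says how light a codeword can be.
It does not say how much of the code is involved.
We call a nonzero codeword \emph{short} if its weight is at most $2\tau(\cC)$.
Short codewords are undetectable errors of a weight that would always be detected in the Hamming metric.
Once they are removed, the minimum distance certifies that all errors of weight at most $\tau(\cC)$ are correctable.
How large a subcode remains?
To our knowledge, this question has not been considered.

We show that the answer is governed by the characteristic and the extension degree of the field (Theorem~\ref{thm:main}).
For fixed scaling factors with $\lambda_m\geq2$, and in the worst case over all block lengths and codes of dimension $k$, a binary code loses at most one dimension per subchannel.
Over $\F_4$, $\F_8$, and $\F_{16}$, the remaining dimension has order $k$, $k^{1/2}$, and $k^{1/3}$, respectively.
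Over fields of odd order, nothing need remain.
The codes showing these losses are very long, and we do not claim that they are optimal.
For optimal binary codes, we bound the advantage of designing for $\tau(\cC)$, as in \cite{BRW2}, over designing for $d(\cC)$.
Unlike \eqref{eq:BRW}, this bound does not depend on the size of the scaling factors.

Section~\ref{sec:short} introduces short codewords and states the main result.
Section~\ref{sec:bounds} contains the bounds that hold for all codes in characteristic two.
Matching codes are constructed in Section~\ref{sec:codes} for odd $q$ and $q=2$, and in Section~\ref{sec:random} for the remaining fields.
Section~\ref{sec:conc} lists what is left open.

\section{Short Codewords}\label{sec:short}

Fix scaling factors $\bl=(\lambda_1,\ldots,\lambda_m)$, that is, integers with $1\leq\lambda_1\leq\ldots\leq\lambda_m$, and block lengths $n_1,\ldots,n_m$ with sum $n$.
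The weighted-Hamming weight of $\bc=(\bc_1,\ldots,\bc_m)$, $\bc_\ell\in\F_q^{n_\ell}$, is
\[
\wt(\bc)=\sum_{\ell=1}^m\lambda_\ell\wtH(\bc_\ell),
\]
where $\wtH$ is the Hamming weight.
We write $\mu_i$ for the scaling factor of coordinate $i$, and $\mu(S)=\sum_{i\in S}\mu_i$.
The bracket $[\,\cdot\,]$ equals $1$ if its argument is true and $0$ otherwise.

The error-correction capability $\tau(\cC)$ is the largest integer radius for which the balls around the codewords are disjoint.
The balls around $\bo$ and $\bc$ first meet at radius
\[
\sigma(\bc)=\min_{S\sqcup S'=\operatorname{supp}(\bc)}\max\{\mu(S),\mu(S')\},
\]
because a common point can be assumed to agree with $\bo$ or $\bc$ in every coordinate; see \cite{DF,BRW2}.
Thus, $\sigma(\bc)\geq\wt(\bc)/2$ and
\[
\tau(\cC)=\min\{\sigma(\bc-\bc')\mid \bc,\bc'\in\cC,\ \bc\neq\bc'\}-1 .
\]

\begin{definition}[Short codewords]
Two distinct codewords of $\cC$ form a \emph{short pair} if their distance is at most $2\tau(\cC)$.
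A subcode is \emph{certifying} if it contains no short pair of $\cC$.
If $\cC$ is linear, a codeword is \emph{short} if it forms a short pair with $\bo$, and $\kappa(\cC)$ denotes the largest dimension of a certifying linear subcode.
Finally, $\kappa_q(k,\bl)$ is the minimum of $\kappa(\cC)$ over all block lengths and all $\F_q$-linear codes of dimension $k\geq1$.
\end{definition}

The role of the field is already visible for small codes.

\begin{example}
Let $\bl=(1,2)$, and let the first block be a single coordinate that is always zero.
Place the binary $[7,4,3]$ Hamming code in the second block.
Then, $\tau(\cC)=3$ and $d(\cC)=6$.
The short codewords are those of Hamming weight three, and the even-weight subcode gives $\kappa(\cC)=3$.
With the ternary $[4,2,3]$ code instead, $\tau(\cC)$ and $d(\cC)$ are the same, but every nonzero codeword is short and $\kappa(\cC)=0$.
\end{example}

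For $\lambda_m=1$, we are in the Hamming metric and there are no short codewords.
Our main result covers all other cases.

\begin{theorem}\label{thm:main}
Let $\lambda_m\geq 2$.
\begin{enumerate}
\item[(a)] We have $\kappa_2(k,\bl)\geq k-m$.
Equality holds for $\bl=(2,4,\ldots,2^m)$ and $k\geq m4^m$.
\item[(b)] If $q=2^h$ with $h\geq 2$, then
\[
\kappa_q(k,\bl)=\Theta\big(k^{1/(h-1)}\big)\quad\text{as }k\to\infty,
\]
with constants depending only on $q$ and $m$.
Moreover, $\kappa_4(k,\bl)\leq 0.9k$ for sufficiently large $k$.
\item[(c)] If $q$ is odd, then $\kappa_q(k,\bl)=0$.
\end{enumerate}
\end{theorem}

The lower bounds are proved in Theorem~\ref{thm:lower}.
The upper bounds in (a), (b), and (c) are Construction~\ref{con:dyadic}, Theorem~\ref{thm:upper}, and Corollary~\ref{cor:odd}, respectively.

We use two sources of codewords that are not short.
First, call $\bc$ \emph{even} if every $\wtH(\bc_\ell)$ is even.
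Halving the support in each block shows that
\begin{equation}\label{eq:even}
\wt(\bc)=2\sigma(\bc)\quad\text{for even }\bc .
\end{equation}
Hence, a nonzero even codeword of a linear code has weight at least $2\tau(\cC)+2$.
The second source does not depend on the number of blocks.

\begin{lemma}\label{lem:line}
Let $q$ be even.
Every two-dimensional subspace of $\F_q^n$ contains nonzero vectors $\bc,\bc'$ with $\wt(\bc)\geq2\sigma(\bc')$.
In particular, among any three words of a binary code $\cC$, linear or not, two are at distance at least $2\tau(\cC)+2$.
\end{lemma}
\begin{proof}
Let $\bc^{(0)},\ldots,\bc^{(q)}$ represent the one-dimensional subspaces.
Each coordinate in the support of the subspace vanishes on exactly one of them.
This partitions the support into possibly empty sets $S_0,\ldots,S_q$ such that $\bc^{(j)}$ has support $\bigcup_{i\neq j}S_i$.
Assume $\mu(S_0)\leq\ldots\leq\mu(S_q)$, and put
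\[
s=\mu(S_1)+\mu(S_3)+\ldots+\mu(S_{q-1}).
\]
Splitting $S_0,\ldots,S_{q-1}$ by the parity of the index gives $\sigma(\bc^{(q)})\leq s$.
On the other hand, $\wt(\bc^{(0)})=\mu(S_1)+\ldots+\mu(S_q)\geq 2s$.
For the last claim, note that the differences of three distinct binary words are the nonzero vectors of a two-dimensional subspace.
\end{proof}

\section{Bounds}\label{sec:bounds}

Over $\F_{2^h}$, the parity of the Hamming weight is a Boolean function of degree at most $h$.
Such functions are constant on large affine $\F_2$-subspaces by a greedy argument, see Cohen and Tal \cite{CT}.
We adapt that argument to obtain an $\F_q$-linear subspace.
It relies on the Chevalley--Warning theorem: polynomials over $\F_2$ without constant terms have a common nonzero root if their degrees sum to less than the number of variables.

\begin{theorem}[Subcode bound]\label{thm:lower}
Let $q=2^h$ with $h\geq1$, and let $\cC$ be a linear code of dimension $k$.
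Then,
\[
k\leq\kappa(\cC)+mh\,(\kappa(\cC)+1)^{h-1}.
\]
\end{theorem}
\begin{proof}
Let $\bb_1,\ldots,\bb_D$ be a basis of a maximal linear subcode consisting of even words.
By \eqref{eq:even}, $D\leq\kappa(\cC)$.
Suppose that $k-D>mh(D+1)^{h-1}$, and let $\bb_0$ range over a complement of this subcode in $\cC$.
It is described by $h(k-D)$ binary variables.

The parity of $\wtH(\bc_\ell)$ is $\sum_i c_i^{q-1}$, where $i$ runs over block $\ell$.
Since $q-1=1+2+\ldots+2^{h-1}$, for $\bc=\sum_{j=0}^D a_j\bb_j$ this parity equals
\[
\sum_{j_0,\ldots,j_{h-1}=0}^{D}
\Bigg(\prod_{e=0}^{h-1}a_{j_e}^{2^e}\Bigg)
\Bigg(\sum_i\prod_{e=0}^{h-1}b_{j_e,i}^{2^e}\Bigg).
\]
For every block and every tuple $(j_0,\ldots,j_{h-1})$ containing the index $0$, we require the second factor to vanish.
If $0$ occurs $s$ times, this amounts to $h$ equations over $\F_2$ of degree at most $s$, without constant terms.
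The numbers $s$ sum to $h(D+1)^{h-1}$ over all tuples.
Hence, the degrees sum to at most $mh^2(D+1)^{h-1}<h(k-D)$, and there is a solution $\bb_0\neq\bo$.
The remaining terms add up to the corresponding parity for $\sum_{j\geq1}a_j\bb_j$, which is zero.
Thus, $\bb_0,\ldots,\bb_D$ span a larger subcode of even words, a contradiction.
\end{proof}

For $q=2$, this is just one parity check per block, which is of little use when most coordinates have their own scaling factor.
In that case, we can do better by also moving symbols to other subchannels.
The idea is borrowed from linear grouping in bin packing \cite{FL}.
A code with one word has minimum distance $\infty$ by convention.

\begin{theorem}[Transfer bound]\label{thm:transfer}
For every $\cC\subseteq\F_2^n$ with at least two words, there is a code $\cC'\subseteq\F_2^n$, in the same metric, with
\[
d(\cC')\geq 2\tau(\cC)+2
\quad\text{and}\quad
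\lvert\cC'\rvert\geq 2^{-\min\{m,\,2\sqrt n\}}\lvert\cC\rvert .
\]
If $\cC$ is linear, then $\cC'$ can be chosen linear.
\end{theorem}
\begin{proof}
Group the codewords by their $m$ block parities.
By \eqref{eq:even}, a largest group gives the bound with $2^{-m}$.

For the other bound, order the coordinates such that $\mu_1\leq\ldots\leq\mu_n$, and let $L=\lceil\sqrt n\rceil$.
Divide $\{1,\ldots,n-L+1\}$ into $\lfloor n/L\rfloor$ intervals of length at most $L$.
Group the codewords by their parities on these intervals and by their last $L-1$ entries.
These are fewer than $2\sqrt n$ bits.
Let $\cC'$ be a largest group, shifted cyclically by $L-1$ positions to the right.

Let $\bc\neq\bo$ be the difference of two words of this group, and let $S$ be its support.
Then, $S$ avoids the last $L-1$ positions and meets every interval $I$ in an even number of elements.
Halving each $S\cap I$ gives
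\[
2\tau(\cC)+2\leq2\sigma(\bc)\leq\sum_I\lvert S\cap I\rvert\max_{i\in I}\mu_i\leq\sum_{i\in S}\mu_{i+L-1},
\]
and the last sum is the weight of the shifted difference.
For linear $\cC$, take the group containing $\bo$ in both arguments.
\end{proof}

Consequently, every upper bound on the size of binary codes of distance $2t+2$ holds for codes with $\tau(\cC)\geq t$ after adding $\min\{m,2\sqrt n\}$ bits.
In particular, the two design criteria yield the same asymptotic rates, however $m$ and $\bl$ grow with $n$.
For the Plotkin argument, Lemma~\ref{lem:line} gives a more precise statement.

\begin{theorem}[Plotkin-like bound]
Let $\cC$ be a binary code with $K\geq2$ words, and let $M=\sum_{\ell}n_\ell\lambda_\ell$.
Then,
\[
2\tau(\cC)+2\leq\frac{K}{K-1}\cdot\frac{M+\lambda_m}{2}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:line}, the pairs at distance less than $2\tau(\cC)+2$ form a triangle-free graph, which has at most $K^2/4$ edges by Mantel's theorem.
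Assigning the coordinates of a support one by one to the lighter part shows $2\sigma(\bc)\leq\wt(\bc)+\lambda_m$, so each of these pairs has distance at least $2\tau(\cC)+2-\lambda_m$.
Each coordinate separates at most $K^2/4$ pairs.
Summing all distances, we obtain
\[
\binom K2(2\tau(\cC)+2)-\frac{K^2}{4}\lambda_m\leq\frac{K^2}{4}M.\qedhere
\]
\end{proof}

For large $K$, this nearly halves the term $\lambda_m$ obtained by combining \eqref{eq:BRW} with the Plotkin-like bound of \cite{BRW}.
In the Hamming metric, once-punctured simplex codes attain equality.

\section{Code Constructions}\label{sec:codes}

We describe linear codes by encoders defined on $\F_q^k$, and we call a message short if its codeword is.
A \emph{point set} is a subset of $\F_q^k\setminus\{\bo\}$ that is closed under nonzero scalars; its \emph{points} are the classes of proportional vectors.
The simplex encoder on $\F_q^k$ evaluates one nonzero linear form from each such class of forms.
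It gives every nonzero message Hamming weight $q^{k-1}$.

Let $k\geq2$, and let $U$ be a point set with $u\geq1$ points.
For each point $\langle\by\rangle$ of $U$, apply the simplex encoder of $\F_q^k/\langle\by\rangle$, and concatenate the results.
This defines a linear map $E_U$ with
\begin{equation}\label{eq:pad}
\wtH(E_U(\bx))=\big(u-[\bx\in U]\big)\,q^{k-2}\quad\text{for }\bx\neq\bo .
\end{equation}
A \emph{virtual weight} is a combination, with integer coefficients of either sign, of functions $\bx\mapsto[\varphi(\bx)\neq0]$ for linear forms $\varphi$.

\begin{lemma}\label{lem:virtual}
Let $k\geq2$ and $\lambda_m\geq2$.
If a virtual weight is equal to an odd constant on a nonempty point set $U$, then $U$ is the set of short messages of a $k$-dimensional code with scaling factors $\bl$.
\end{lemma}
\begin{proof}
Add a large even multiple of the weight of the simplex encoder.
All coefficients become positive, so the result is the Hamming weight of an injective linear encoder.
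It is still an odd constant on $U$.
Append a large even number of copies of $E_U$.
By \eqref{eq:pad}, the messages in $U$ now have a common odd Hamming weight $W$, and all other nonzero messages have larger Hamming weight.

Place this code in block $m$, and let the other blocks be zero.
Then, $\sigma(\bc)=\lambda_m\lceil\wtH(\bc)/2\rceil$ for every codeword, so $2\tau(\cC)=\lambda_m(W+1)-2$.
As $\lambda_m\geq2$, a nonzero codeword is short if and only if its Hamming weight is $W$.
\end{proof}

\begin{corollary}\label{cor:odd}
Let $q$ be odd and $\lambda_m\geq2$.
Every nonempty point set in $\F_q^k$ is the set of short messages of a $k$-dimensional code.
In particular, $\kappa_q(k,\bl)=0$.
\end{corollary}
\begin{proof}
For $k\geq2$, apply Lemma~\ref{lem:virtual} to the simplex weight, whose value $q^{k-1}$ is odd.
For $k=1$, send the message uncoded in block $m$.
\end{proof}

For $q=2$, the short messages in Lemma~\ref{lem:virtual} are removed by a single parity check.
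To force $m$ checks, the subchannels have to interact.

\begin{construction}\label{con:dyadic}
Let $q=2$, $\bl=(2,4,\ldots,2^m)$, and $k\geq m4^m$.
Write $\bx=(\bx_1,\ldots,\bx_m)\in\F_2^k$ with parts of length at least $4^m$.
Let $U$ consist of all $\bx\neq\bo$ with
\[
\sum_{j=1}^m2^j\wtH(\bx_j)=2^{m+1}-2^{\ell},
\]
where $\ell$ is the index of the first nonzero part of $\bx$.
Encode $\bx$ by placing $\bx_j$ in block $j$ and appending $E_U(\bx)$ to block $m$.
The resulting code satisfies $\kappa(\cC)=k-m$.
\end{construction}
\begin{proof}
The set $U$ contains the unit vectors of the last part, so it is nonempty.
Let $W=(\lvert U\rvert-1)2^{k-2}$ and $T=2^{m-1}W+2^m$.
Since $W$ is even, $2^m$ divides $T$.
By \eqref{eq:pad}, a nonzero message outside $U$ has a codeword of weight at least $2^m(W+2^{k-2})\geq2T$.
A message in $U$ with first nonzero part $\bx_\ell$ has a codeword of weight $2T-2^\ell$.
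In any partition of its support, the heavier part weighs at least $T-2^{\ell-1}$.
This weight is a multiple of $2^\ell$, so it is at least $T$.
Hence, $\tau(\cC)\geq T-1$, and all messages in $U$ are short.

It remains to show that $U$ meets the kernel of every $\mathbf H\in\F_2^{(m-1)\times k}$.
In each part $j$, some column $\mathbf h_j$ of $\mathbf H$ occurs at least $2^m$ times.
These $m$ columns are dependent, so $\sum_{j\in J}\mathbf h_j=\bo$ for a nonempty set $J$.
Let $\ell=\min J$ and
\[
w=2^{m+1-\ell}-1-\sum_{j\in J\setminus\{\ell\}}2^{j-\ell}.
\]
This number is odd, and $1\leq w<2^m$.
Select $w$ positions with column $\mathbf h_\ell$ in part $\ell$, and one position with column $\mathbf h_j$ in part $j$ for every other $j\in J$.
The indicator vector of these positions lies in $U\cap\ker(\mathbf H)$.
Thus, $\kappa(\cC)\leq k-m$, and Theorem~\ref{thm:lower} gives equality.
\end{proof}

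For $m\geq2$, the common divisor of the scaling factors is inessential.
Multiply $\bl$ by $2^m$ and add one to the first entry, which makes the greatest common divisor one.
Then, $\tau(\cC)\geq2^mT-1$, while the messages in $U$ have weight at most $2^m(2T-2)+2^m-1\leq2^{m+1}T-2$.
They therefore remain short.

A set $U\subseteq\F_2^k$ is \emph{sum-free} if $\bx+\by\notin U$ for all $\bx,\by\in U$.
By Lemma~\ref{lem:line}, the short messages of a binary linear code have this property.
If the scaling factors are free, there is no further restriction, and a single code realizes every possibility.

\begin{construction}\label{con:simplex}
Let $U\subseteq\F_2^k$ be nonempty and sum-free, and let $\bz_0,\ldots,\bz_{J-1}$ be the nonzero vectors outside $U$.
Put $N=2^k$ and $\varepsilon_j=N^J+N^j$.
Encode $\bx$ as $\bc(\bx)=(\langle\ba,\bx\rangle)_{\ba\in\F_2^k}$, and give coordinate $\ba$ the scaling factor
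\[
\mu_{\ba}=N^{J+2}-\sum_{j=0}^{J-1}\varepsilon_j(-1)^{\langle\ba,\bz_j\rangle}.
\]
With $t=N^{J+3}/4$, all $\bx\in U$ and all $j$ satisfy
\begin{equation}\label{eq:simplex}
\wt(\bc(\bx))=2t<2\sigma(\bc(\bx))\leq\wt(\bc(\bz_j)),
\end{equation}
where the last inequality is void if $J=0$.
In particular, $U$ is the set of short messages.
\end{construction}
\begin{proof}
The scaling factors are positive since $\sum_j\varepsilon_j\leq2JN^J<N^{J+2}$.
Orthogonality of characters gives $\wt(\bc(\bx))=2t$ for $\bx\in U$ and $\wt(\bc(\bz_j))=2t+N\varepsilon_j/2$.

Fix $\bx\in U$.
Describe a partition of $A=\{\ba\mid\langle\ba,\bx\rangle=1\}$ by signs $s\colon A\to\{\pm1\}$, and let $\hat s(\by)=\sum_{\ba\in A}s(\ba)(-1)^{\langle\ba,\by\rangle}$.
The weights of the two parts differ by
\[
\Delta=N^{J+2}\,\hat s(\bo)-\sum_j\varepsilon_j\,\hat s(\bz_j).
\]
The transform $\hat s$ is not identically zero, and $\hat s(\by+\bx)=-\hat s(\by)$.
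Since $\by$ and $\by+\bx$ cannot both lie in $U$, it is nonzero somewhere outside $U$.
If $\hat s(\bz_j)\neq0$ for some $j$, take the least such $j$.
As $\lvert\hat s(\bz_j)\rvert\leq N/2$, we get $\Delta\equiv-N^j\hat s(\bz_j)\not\equiv0\pmod{N^{j+1}}$.
Otherwise, $\Delta=N^{J+2}\hat s(\bo)\neq0$.
No partition is balanced, so $\sigma(\bc(\bx))>t$.

For $J\geq1$, choose $s(\ba)=(-1)^{\langle\ba,\bz_0\rangle}$.
Then, $\hat s$ equals $N/2$ at $\bz_0$, equals $-N/2$ at $\bz_0+\bx\neq\bo$, and vanishes elsewhere.
Since $\varepsilon_0\leq\varepsilon_j\leq2\varepsilon_0$ for all $j$, we have $\lvert\Delta\rvert\leq N\varepsilon_0/2$.
Now $2\sigma(\bc(\bx))\leq2t+\lvert\Delta\rvert$ completes \eqref{eq:simplex}.
Finally, \eqref{eq:simplex} implies $t\leq\tau(\cC)<\sigma(\bc(\bx))$, so exactly the messages in $U$ are short.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $q=2$, and let $m$, the scaling factors, and the block lengths be arbitrary.
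\begin{enumerate}
\item[(a)] A subset of $\F_2^k$ is the set of short messages of a $k$-dimensional code if and only if it is sum-free.
\item[(b)] A graph on $K\geq2$ vertices is the graph of short pairs of a code if and only if it is triangle-free.
\item[(c)] The largest size of a certifying subcode that is guaranteed in every code with $K$ words is $\Theta(\sqrt{K\log K})$.
\end{enumerate}
In (b) and (c), codes and subcodes need not be linear.
\end{theorem}
\begin{proof}
Necessity in (a) and (b) is Lemma~\ref{lem:line}.
The empty set and the edgeless graph occur in the Hamming metric, and Construction~\ref{con:simplex} settles the rest of (a).
For a triangle-free graph with an edge, let $U\subseteq\F_2^K$ consist of the sums $\mathbf e_i+\mathbf e_j$ of unit vectors over all edges $ij$.
This set is sum-free.
Apply Construction~\ref{con:simplex} and keep the words $\bc(\mathbf e_1),\ldots,\bc(\mathbf e_K)$.
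Their error-correction capability is at least $t$ and less than $\sigma(\bc(\bx))$ for each $\bx\in U$.
By \eqref{eq:simplex}, their short pairs are exactly the edges.
By (b), the quantity in (c) is the least independence number of a triangle-free graph on $K$ vertices, which is $\Theta(\sqrt{K\log K})$ by \cite{AKS,Kim}.
\end{proof}

Thus, nonlinear expurgation of a binary code can always keep about half of the information bits, and no larger fraction can be guaranteed.
For linear subcodes and unbounded $m$, part (a) makes the problem equivalent to a Ramsey problem for vector spaces.
Hunter and Pohoata \cite{HP} show that the complement of a sum-free subset of $\F_2^k$ contains a subspace of dimension $\Omega(k^{1/7})$.
Hence, $\kappa_2(k,\bl)=\Omega(k^{1/7})$ uniformly in $m$ and $\bl$.

\section{Random Construction for $q=2^h$}\label{sec:random}

Throughout this section, $q=2^h$ with $h\geq2$ is fixed.
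In view of Lemma~\ref{lem:virtual}, we need a virtual weight that takes one and the same odd value somewhere in every subspace of dimension about $k^{1/(h-1)}$.
Tail bounds for the bias of random polynomials \cite{BHL,BHHKK} concern only the parity of this value.
We first use their moment method to control a virtual weight modulo a large power of two, and then correct the remaining digits by a sparse random perturbation.

The following lemma is a variant over $\F_q$ of the estimate for sums of random rank-one tensors in \cite[Theorem~3.4]{BHHKK}, and its proof follows the same outline.

\begin{lemma}\label{lem:tensor}
Let $B\geq2$ be even and $p=(B/2)^{h-1}$.
Let $\bx_1,\ldots,\bx_{2p}$ be independent and uniform in $\F_q^{hB}$, and for a linear form $\varphi$ put $F(\varphi)=\sum_i[\varphi(\bx_i)\neq0]$.
Except with probability at most $2(4hq^{-B/2})^p$, the number $F(\varphi)$ is odd for at least a fraction $1/q$ of all $\varphi$.
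\end{lemma}
\begin{proof}
Write $\varphi(\bx)=\sum_jf_jx_j$.
The parity of $F(\varphi)$ is
\[
\sum_i\varphi(\bx_i)^{q-1}=
\sum_{j_0,\ldots,j_{h-1}}
\Bigg(\prod_{e=0}^{h-1}f_{j_e}^{2^e}\Bigg)
\Bigg(\sum_i\prod_{e=0}^{h-1}x_{i,j_e}^{2^e}\Bigg).
\]
This is a Boolean function of degree at most $h$ in the binary coordinates of $\varphi$.
By the minimum distance of Reed--Muller codes, it is either identically zero or nonzero on at least a fraction $2^{-h}=1/q$ of its domain.
The monomials in the $f_j$ are distinct and have individual degrees less than $q$.
Hence, the function is identically zero only if all their coefficients vanish.

Divide the $hB$ coordinates into groups $0,\ldots,h-1$ of size $B$.
Let $\bz_{i,e}$ be group $e$ of $\bx_i$, with each entry raised to the power $2^e$.
These vectors are independent and uniform in $\F_q^B$.
The vanishing of the coefficients with $j_e$ in group $e$ for all $e$ means that
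\[
\sum_{i=1}^{2p}\bz_{i,0}\otimes\bu_i=\bo,
\qquad
\bu_i=\bz_{i,1}\otimes\cdots\otimes\bz_{i,h-1}.
\]
Given tensors $\bu_i$ that span a space of dimension at least $p$, this has probability at most $q^{-Bp}$.

We claim that a fixed subspace $S\subseteq(\F_q^B)^{\otimes j}$ with $\dim S<(B/2)^j$ contains the tensor product of $j$ independent uniform vectors with probability at most $jq^{-B/2}$.
This is clear for $j=1$.
For $j>1$, let $S_{\bz}=\{\bu\mid\bz\otimes\bu\in S\}$, and call $\bz$ bad if $\dim S_{\bz}\geq(B/2)^{j-1}$.
For linearly independent vectors $\bz$, the spaces $\bz\otimes S_{\bz}$ form a direct sum inside $S$.
So the bad vectors span a space of dimension less than $B/2$, and the first factor is bad with probability at most $q^{-B/2}$.
If it is not bad, induction applies to $S_{\bz}$, which proves the claim.

If the span of $\bu_1,\ldots,\bu_{2p}$ has dimension less than $p$, then there are $p$ indices $i$ for which $\bu_i$ lies in the span of its predecessors and that span has dimension less than $p$.
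By the claim and successive conditioning, this has probability at most $(hq^{-B/2})^p$ for each of the at most $4^p$ index sets.
The total is at most $q^{-Bp}+(4hq^{-B/2})^p\leq2(4hq^{-B/2})^p$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $q=2^h$ with $h\geq2$, and let $\lambda_m\geq2$.
For all $k$ that are sufficiently large in terms of $q$,
\[
\kappa_q(k,\bl)<2h\big\lceil(8hk)^{1/(h-1)}\big\rceil .
\]
For $q=4$, also $\kappa_4(k,\bl)\leq0.9k$ for sufficiently large $k$.
\end{theorem}
\begin{proof}
Put $B=2\lceil(8hk)^{1/(h-1)}\rceil$ and
\[
D=hB,\qquad p=(B/2)^{h-1},\qquad N=qhBp,
\]
and let $Q=q^r$ be the least power of $q$ with $Q\geq N^5$.
Both $N$ and $Q$ are bounded by polynomials in $B$.
For the first bound, we may assume $D\leq k$.
Since $p\geq8hk$, the number of $D$-dimensional subspaces $V\subseteq\F_q^k$ is at most
\begin{equation}\label{eq:count}
q^{kD}\leq q^{Bp/8}\leq2^N .
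\end{equation}

\emph{Step 1: The weight modulo $Q$.}
Choose linear forms $\varphi_j$ and integers $\xi_j\in\{0,\ldots,Q-1\}$ independently and uniformly, and let
\[
w_1(\bx)=\sum_{j=1}^N\xi_j\,[\varphi_j(\bx)\neq0].
\]
Let $\omega$ be a primitive complex $Q$-th root of unity.
For a fixed $V$ and $0<a<Q$, let $\beta_a$ be the average of $\omega^{aw_1(\bx)}$ over $\bx\in V$.
Expanding the power gives
\[
\E\lvert\beta_a\rvert^{2p}
=\E_{\bx_1,\ldots,\bx_{2p}\in V}\Big(\E_{\varphi,\xi}\,\omega^{a\xi G(\varphi)}\Big)^N,
\]
where $G(\varphi)=\sum_{i=1}^{2p}(-1)^i[\varphi(\bx_i)\neq0]$.
The average over $\xi$ is one if $Q$ divides $aG(\varphi)$, and zero otherwise.
As $Q$ is a power of two, it is zero whenever $G(\varphi)$ is odd.
Moreover, $G$ has the same parity as $F$ in Lemma~\ref{lem:tensor}, and the restriction of $\varphi$ to $V$ is uniform.
With $(1-1/q)^N\leq e^{-hBp}\leq q^{-Bp}$, that lemma yields
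\[
\E\lvert\beta_a\rvert^{2p}\leq2(4hq^{-B/2})^p+q^{-Bp}\leq3(4hq^{-B/2})^p .
\]
By Markov's inequality and \eqref{eq:count}, the probability that $\lvert\beta_a\rvert>1/(2Q)$ for some $V$ and some $a$ is at most
\[
3Q\big(16hQ^2q^{-3B/8}\big)^p,
\]
which tends to zero.
Fix $w_1$ for which this does not happen.

In every $V$, the fraction of vectors with $w_1(\bx)\equiv1\pmod Q$ is then
\[
\frac1Q\Bigg(1+\sum_{a=1}^{Q-1}\omega^{-a}\beta_a\Bigg)\geq\frac1{2Q}.
\]
These vectors are nonzero, and $q^D/(2Q)\geq qN^3$ for large $k$.
For each $V$, we can therefore fix a set $X_V\subseteq V$ of $N^3$ pairwise linearly independent vectors such that
\[
w_1(\bx)=1+Q\,b(\bx)\quad\text{for }\bx\in X_V,
\]
with integers $b(\bx)$.
Since $0\leq w_1<NQ$, we have $0\leq b(\bx)<N$.

\emph{Step 2: The exact weight.}
Let $J$ be a Poisson variable of mean $N^2Q$.
For $j=1,\ldots,J$, choose $\bA_j\in\F_q^{r\times k}$ and $\eta_j\in\{-1,0,1\}$ independently and uniformly, and let
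\[
g(\bx)=\sum_{j=1}^J\eta_j\,[\bA_j\bx=\bo].
\]
We show that, with high probability, every $X_V$ contains an $\bx$ with $g(\bx)=b(\bx)$.

Fix $V$ and $\bx\in X_V$.
Call an index $j$ with $\bA_j\bx=\bo$ \emph{private} for $\bx$ if $\bA_j$ annihilates no other vector of $X_V$, and \emph{shared} otherwise.
A uniform matrix annihilates $\bx$ with probability $Q^{-1}$, and two given vectors of $X_V$ with probability $Q^{-2}$.
So the number of shared indices for $\bx$ is Poisson with mean at most $N^2Q\cdot N^3Q^{-2}\leq1$.
The number of private indices is Poisson with mean between $N^2-1$ and $N^2$.
Write $g(\bx)=g_{\mathrm{pr}}(\bx)+g_{\mathrm{sh}}(\bx)$ accordingly.
Disjoint classes of a Poisson sample are independent.
Hence, the variables $g_{\mathrm{pr}}(\bx)$, $\bx\in X_V$, are mutually independent, and independent of the collection of all shared terms.

Except with probability at most $N^3/N!$, every $\bx\in X_V$ has fewer than $N$ shared indices.
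Condition on such an outcome of the shared terms.
Then, $\lvert b(\bx)-g_{\mathrm{sh}}(\bx)\rvert\leq2N$.
For large $N$, the number $\nu$ of private indices for $\bx$ lies in $[N^2/2,2N^2]$ with probability at least $1/2$, and in that case $2N\leq3\sqrt\nu$.
By the local central limit theorem, for large $\nu$ a sum of $\nu$ independent uniform elements of $\{-1,0,1\}$ takes each integer value in $[-3\sqrt\nu,3\sqrt\nu]$ with probability $\Omega(\nu^{-1/2})$.
Thus, the events $g(\bx)=b(\bx)$ are conditionally independent, and each has probability at least $\gamma/N$ for an absolute constant $\gamma>0$.
The probability that none of them occurs is at most
\[
\frac{N^3}{N!}+\Big(1-\frac\gamma N\Big)^{N^3}=o(2^{-N}).
\]
By \eqref{eq:count}, we can fix $g$ such that every $V$ contains a vector with $w_1(\bx)-Qg(\bx)=1$.

\emph{Step 3: The code.}
The function $Q[\bA_j\bx\neq\bo]$ is $q$ times the Hamming weight of the simplex encoding of $\bA_j\bx\in\F_q^r$.
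Therefore,
\begin{align*}
w(\bx)&=w_1(\bx)+Q\sum_j\eta_j[\bA_j\bx\neq\bo]\\
&=w_1(\bx)-Qg(\bx)+Q\sum_j\eta_j
\end{align*}
is a virtual weight.
The point set $U$ on which $w$ equals the odd number $1+Q\sum_j\eta_j$ meets every $V$.
By Lemma~\ref{lem:virtual}, $U$ is the set of short messages of a code, and this code has $\kappa(\cC)<D$.

\emph{The bound for $q=4$.}
Here, we use the linear algebra argument for codes with a missing distance \cite{Frankl}.
Let $s$ be the least odd prime exceeding $k/2$, so $s=k/2+o(k)$.
Apply Lemma~\ref{lem:virtual} to $U=\{\bx\in\F_4^k\mid\wtH(\bx)=s\}$.
In a subspace $V$ that avoids $U$, no nonzero Hamming weight is divisible by $s$.
The $\F_s$-valued functions $\by\mapsto1-\wtH(\by-\bx)^{s-1}$, $\bx\in V$, restrict to the indicators of the elements of $V$, so they are linearly independent.
Each is a sum of functions of fewer than $s$ coordinates, and such functions span a space of dimension $\sum_{i<s}\binom ki3^i$.
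Hence, $\lvert V\rvert\leq(2\sqrt3)^{k+o(k)}$, and $2\sqrt3<4^{0.9}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.
Its case $m=1$, $\lambda_1=2$ can be read entirely in the Hamming metric.
Over $\F_{2^h}$ with fixed $h\geq2$, every $k$-dimensional code of odd minimum distance has a subcode of dimension $\Omega(k^{1/(h-1)})$ with larger minimum distance, and this order is best possible when the length is unrestricted.

\section{Conclusion}\label{sec:conc}

We measured the failure of normality of the weighted-Hamming metric by the part of a code that must be discarded before its minimum distance certifies its error-correction capability.
For fixed scaling factors with $\lambda_m\geq2$ and unrestricted length, the dimension that is guaranteed to remain is at least $k-m$ for $q=2$, has order $k^{1/(h-1)}$ for $q=2^h\geq4$, and is zero for odd $q$.
For odd $q$, and for $q=2$ with free scaling factors, we also determined which sets of codewords can be short.

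Three questions remain open.
We do not know whether the gain bounded in Theorem~\ref{thm:transfer} can be unbounded for optimal binary codes.
For even $q\geq4$, our bounds do not determine the dependence of $\kappa_q(k,\bl)$ on $m$.
For the same fields, Lemma~\ref{lem:line} restricts the possible sets of short codewords, but we have no characterization.

\begin{thebibliography}{99}

\bibitem{BS}
S.~Bezzateev and N.~Shekhunova, ``Class of generalized Goppa codes perfect in weighted Hamming metric,'' \emph{Des. Codes Cryptogr.}, vol.~66, pp.~391--399, 2013.

\bibitem{Moon}
B.~Moon, ``Weighted Hamming metric structures,'' \emph{Discrete Math.}, vol.~341, no.~11, pp.~3174--3181, 2018.

\bibitem{BRW}
S.~Bitzer, A.~Ravagnani, and V.~Weger, ``Weighted-Hamming metric for parallel channels,'' in \emph{Proc. IEEE ISIT}, 2024, pp.~2616--2621, arXiv:2401.17801.

\bibitem{SK}
D.~Silva and F.~R. Kschischang, ``On metrics for error correction in network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, pp.~5479--5490, 2009.

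\bibitem{BRW2}
S.~Bitzer, A.~Ravagnani, and V.~Weger, ``Weighted-Hamming metric: Bounds and codes,'' arXiv:2601.12998, 2026.

\bibitem{DF}
R.~G.~L. D'Oliveira and M.~Firer, ``The packing radius of a code and partitioning problems: The case for poset metrics,'' arXiv:1301.5915, 2013.

\bibitem{CT}
G.~Cohen and A.~Tal, ``Two structural results for low degree polynomials and applications,'' in \emph{Proc. APPROX/RANDOM}, 2015.

\bibitem{FL}
W.~Fernandez de la Vega and G.~S. Lueker, ``Bin packing can be solved within $1+\varepsilon$ in linear time,'' \emph{Combinatorica}, vol.~1, pp.~349--355, 1981.

\bibitem{AKS}
M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi, ``A note on Ramsey numbers,'' \emph{J. Combin. Theory Ser. A}, vol.~29, pp.~354--360, 1980.

\bibitem{Kim}
J.~H. Kim, ``The Ramsey number $R(3,t)$ has order of magnitude $t^2/\log t$,'' \emph{Random Structures Algorithms}, vol.~7, pp.~173--207, 1995.

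\bibitem{HP}
Z.~Hunter and C.~Pohoata, ``On off-diagonal Ramsey numbers for vector spaces over $\F_2$,'' arXiv:2309.02424, 2023.

\bibitem{BHL}
I.~Ben-Eliezer, R.~Hod, and S.~Lovett, ``Random low-degree polynomials are hard to approximate,'' \emph{Comput. Complexity}, vol.~21, pp.~63--81, 2012.

\bibitem{BHHKK}
A.~Bhrushundi, P.~Harsha, P.~Hatami, S.~Kopparty, and M.~Kumar, ``On multilinear forms: Bias, correlation, and tensor rank,'' arXiv:1804.09124, 2018.

\bibitem{Frankl}
P.~Frankl, ``Orthogonal vectors in the $n$-dimensional cube and codes with missing distances,'' \emph{Combinatorica}, vol.~6, pp.~279--285, 1986.

\end{thebibliography}

\end{document}
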